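\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A short proof that piecewise affine regression\\ is polynomial in the number of data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauer showed that a piecewise affine (PWA) model with $n$ modes can be fitted to global optimality on $N$ points in general position in dimension $d$ in time $T(N)\OO(N^{dn(n-1)/2})$, where $n$ and $d$ are fixed and $T(N)$ is the cost of one affine regression. This note gives a short proof that uses only elementary linear algebra. A single extremal argument shows that every linear classification of the data is realized far out on one of a few explicit lines in parameter space. The argument is the same for any number of modes and does not need general position. It gives the exponent $(n-1)(d+1)-1$, which never exceeds $dn(n-1)/2$.
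\end{abstract}

\section{Introduction}
\label{sec:intro}

Identifying a piecewise affine (PWA) system means dividing the regressor space into regions and fitting one affine submodel per region \cite{Paoletti07}. Once the mode of each data point is known, only ordinary regressions remain. The difficulty is that $N$ points can be assigned to $n$ modes in $n^N$ ways.

Lauer \cite{Lauer15} proved that the problem is NP-hard and, as his main theorem, that $\OO(N^{dn(n-1)/2})$ assignments suffice when $n$ and the dimension $d$ are fixed and the points are in general position. His proof translates and repeatedly rotates a separating hyperplane until it meets $d$ data points, and then tries all labels for these points. This settles the case of two modes. More modes are handled by combining one such hyperplane for each pair of modes, as had been done for partition problems in \cite{Alon99,Hwang99}. What is enumerated is a list of labelings, from which a classifier still has to be recovered.

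Two other routes are available. The first views the classifications as cells of a hyperplane arrangement in the space of classifier parameters, of dimension $D=(n-1)(d+1)$. There are $\OO(N^{D-1})$ cells \cite{Cover65}. They can be listed by constructing the arrangement, with an analysis based on the zone theorem \cite{EOS86}, or by a search that calls a linear programming solver \cite{Avis96,Rada18}. Arguments of this type are applied to vector partitioning in \cite{Onn01} and to binary classification in \cite{He23}. The second route describes a classifier by a few supporting points, as in Megiddo's work on polyhedral separability \cite{Megiddo88} and in the multi-class compression scheme of Daniely and Shalev-Shwartz \cite{Daniely14}. It is more elementary, but its $D$ supporting points lead to $\OO(N^D)$ candidates. For two modes, this misses Lauer's bound by a factor of $N$.

\paragraph*{Contribution}
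We prove the main theorem of \cite{Lauer15} in Sect.~\ref{sec:exact} by showing that $D-1$ supporting equations are enough. The idea is to look for them only outside a large ball, where every classification remains available by scaling. The proof needs no rotations, no reduction to two modes, no count of cells and no feasibility test, and it quotes no external result. Two of its ingredients are classical: the linear encoding of multi-class decisions known as Kesler's construction \cite{Duda73}, and the device of moving a point until one more equation holds, which is used to find basic solutions of linear programs \cite{Schrijver86}. The exponent $D-1$ could also be obtained from the arrangement algorithm of \cite{EOS86}, so the contribution lies in the proof. The problem is stated in Sect.~\ref{sec:problem}. Sect.~\ref{sec:NPhard}, which is not used afterwards, shortens the proof of the accompanying hardness result.

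\paragraph*{Notations}
We write $\Q=\{1,\dots,n\}$ and $\overline{\g x}=[\g x^T,1]^T$. The $\g e_r$ are the canonical basis vectors and $\|\cdot\|$ is the Euclidean norm. Ties in an $\argmax$ go to the smallest index.

\section{Problem formulation}
\label{sec:problem}

A PWA model is a map $f(\g x)=\g w_{h(\g x)}^T\overline{\g x}$ on $\QR^d$, where the active mode is selected by a member $h$ of the family $\HH$ of linear classifiers
\begin{equation}\label{eq:h}
 h_{\g\theta}(\g x)=\argmax_{k\in\Q}\ \g\theta_k^T\overline{\g x},
 \qquad \g\theta_1,\dots,\g\theta_n\in\QR^{d+1}.
\end{equation}
Subtracting $\g\theta_n$ from every $\g\theta_k$ does not change the classifier. We therefore fix $\g\theta_n=\g 0$ and regard $\g\theta=(\g\theta_1,\dots,\g\theta_{n-1})$ as a vector of $\QR^D$, with
$$
 D=(n-1)(d+1).
$$
For $n=2$, rule \eqref{eq:h} is the usual classification by the sign of an affine function. Errors are measured by a loss $\ell:\QR\to\QR^+$ computable in polynomial time.

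\begin{problem}[PWA regression]\label{pb:PWA}
From pairs $(\g x_i,y_i)\in\QR^d\times\QR$, $i=1,\dots,N$, and a number of modes $2\leq n\leq N/(d+1)$, compute $\g w_1,\dots,\g w_n\in\QR^{d+1}$ and $h\in\HH$ that minimize
$$
 J(\g w,h)=\frac1N\sum_{j\in\Q}\ \sum_{i:\,h(\g x_i)=j}\ell(y_i-\g w_j^T\overline{\g x}_i).
$$
\end{problem}

As in the bounds of \cite{Lauer15}, orders of growth in $N$ leave out the cost of individual arithmetic operations and loss evaluations. Bit lengths are discussed after the proof of Theorem~\ref{thm:main}.

\section{NP-hardness}
\label{sec:NPhard}

The following result explains why the dimension is fixed in the main theorem. The reduction is Lauer's, up to a rescaling of some data points. Only its verification is shortened.

\begin{theorem}[Theorem~1 in \cite{Lauer15}]\label{thm:NPhard}
If $\ell$ vanishes at $0$ and nowhere else, then Problem~\ref{pb:PWA} is NP-hard, even for $n=2$.
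\end{theorem}
\begin{proof}
Given a vector $\g s$ of $d$ positive integers, the NP-complete Partition problem \cite{Garey79} asks whether $\g\sigma^T\g s=0$ for some $\g\sigma\in\{-1,1\}^d$. Take $n=2$ and the $2d+3$ data pairs
$$
 (\g 0,0),\qquad (\pm\g s,0),\qquad (\pm\g e_r,1),\quad r=1,\dots,d.
$$
If such a $\g\sigma$ exists, the model $f(\g x)=|\g\sigma^T\g x|$ has zero error. Conversely, a model with zero error interpolates the data, so the submodel active at the origin is $\g x\mapsto\g\sigma^T\g x$ for some $\g\sigma\in\QR^d$. The region of the other mode is convex and omits the origin, so it never contains both $\g x$ and $-\g x$. Taking $\g x=\g e_r$ gives $\sigma_r=\pm1$, and taking $\g x=\g s$ gives $\g\sigma^T\g s=0$.
\end{proof}

\section{Polynomial complexity in the number of data}
\label{sec:exact}

Of the two assumptions made in \cite{Lauer15}, we keep only the one on fitting a single submodel.

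\begin{assumption}\label{ass:reg}
For fixed $d$, a minimizer $\g w\in\QR^{d+1}$ of $\sum_i\ell(y_i-\g w^T\overline{\g x}_i)$ for at most $N$ data pairs can be computed in polynomial time $T(N)$. This time includes reading the data, so that $T(N)\geq N$.
\end{assumption}

\begin{theorem}\label{thm:main}
Fix $n\geq2$ and $d\geq1$. Under Assumption~\ref{ass:reg}, Problem~\ref{pb:PWA} can be solved for arbitrary data in time $T(N)\OO(N^{(n-1)(d+1)-1})$, and hence in time $T(N)\OO(N^{dn(n-1)/2})$.
\end{theorem}

Theorem~2 in \cite{Lauer15} is the second bound for points in general position. We first construct a short list of classifiers that realizes every classification of the data, and then run the regressions for each of them.

\subsection{Finding all the classifications}
\label{sec:classif}

For $i\leq N$ and distinct $j,k\in\Q$, define $\g a_{ijk}\in\QR^D$ by the identity
$$
 \g a_{ijk}^T\g\theta=(\g\theta_j-\g\theta_k)^T\overline{\g x}_i .
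$$
The signs (negative, zero or positive) of these numbers determine the \emph{labeling} $(h_{\g\theta}(\g x_i))_{i=1}^N$ produced by $\g\theta$. Let $\A$ consist of all the $\g a_{ijk}$ together with the basis vectors $\g e_1,\dots,\g e_D$. The latter ensure that no nonzero vector is orthogonal to all of $\A$.

\begin{definition}[Candidates]\label{def:cand}
For each set of $D-1$ linearly independent vectors $\g a\in\A$, the equations $\g a^T\g\theta=1$ define a line. Fix a parametrization $\{\g u+t\g v: t\in\QR\}$ of it by Gaussian elimination, and let
$$
 \tau=1+\max\left\{\frac{|\g a^T\g u|}{|\g a^T\g v|}\ :\ \g a\in\A,\ \g a^T\g v\neq0\right\}.
$$
The two points $\g u\pm\tau\g v$ are the \emph{candidates} of this line. The finite set of the candidates of all these lines is denoted by $\CC$.
\end{definition}

By the choice of $\tau$, each function $t\mapsto\g a^T(\g u+t\g v)$ with $\g a\in\A$ is either constant or has its only zero in $(-\tau,\tau)$. Thus, the labeling is constant on each of the half-lines $t\geq\tau$ and $t\leq-\tau$.

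\begin{proposition}\label{prop:cand}
Every $h\in\HH$ labels $\g x_1,\dots,\g x_N$ in the same way as some candidate.
\end{proposition}
\begin{proof}
Let $q_i=h(\g x_i)$, let $R$ be the largest norm of a candidate, and set
$$
 P=\left\{\g\theta\in\QR^D\ :\ \|\g\theta\|>R,\quad \g a_{iq_ik}^T\g\theta\geq1\ \text{ for all } i \text{ and all } k\neq q_i\right\}.
$$
Every point of $P$ produces the labeling $\g q$. To see that $P$ is not empty, add $(n-k)\epsilon$ to the $k$th offset of $h$ for each $k$. For a small rational $\epsilon>0$, this makes $q_i$ the unique maximizer in \eqref{eq:h} at every $\g x_i$, and a large multiple of the resulting parameter vector lies in $P$.

Choose $\g\theta\in P$ for which $E=\{\g a\in\A:\g a^T\g\theta=1\}$ has the most elements. We claim that $E$ has rank at least $D-1$. Otherwise, some nonzero $\g z\in\QR^D$ is orthogonal to both $E$ and $\g\theta$. Let $s$ be a number of least absolute value such that
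$$
 \g a^T(\g\theta+s\g z)=1\quad\text{for some }\g a\in\A\text{ with }\g a^T\g z\neq0 .
$$
Then $\g\theta+s\g z\in P$. Indeed, its norm is at least $\|\g\theta\|$ because $\g z\perp\g\theta$, and none of the linear forms defining $P$ has dropped below $1$, since it would have taken the value $1$ at a smaller $|s|$. This point satisfies all the equations of $E$ and at least one more, which contradicts the choice of $\g\theta$.

Hence $\g\theta=\g u+t\g v$ lies on one of the lines of Definition~\ref{def:cand}. The segment between the two candidates of this line is contained in the ball of radius $R$, so $|t|>\tau$. One of these candidates therefore produces the same labeling as $\g\theta$, namely $\g q$.
\end{proof}

\subsection{Global optimization of PWA models}
\label{sec:global}

The main theorem follows by trying every candidate, as in Algorithm~\ref{alg:exact}.

\begin{algorithm}[ht]
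\caption{Global solution of Problem~\ref{pb:PWA} for any $n\geq2$}\label{alg:exact}
\begin{algorithmic}
\REQUIRE The pairs $(\g x_i,y_i)$, $i=1,\dots,N$, and the number of modes $n$.
\FORALL{$\g\theta\in\CC$}
 \STATE Label the points with $h_{\g\theta}$.
 \STATE For each $j\in\Q$, compute
 $\displaystyle \g w_j\in\argmin_{\g w'\in\QR^{d+1}}\sum_{i:\,h_{\g\theta}(\g x_i)=j}\ell(y_i-\g w'^T\overline{\g x}_i)$,
 with $\g w_j=\g 0$ for an empty mode.
\ENDFOR
\RETURN a pair $(\g w,h_{\g\theta})$ of least error $J$ among those computed.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every pair computed by Algorithm~\ref{alg:exact} is feasible. Given any feasible pair $(\widetilde{\g w},h)$, Proposition~\ref{prop:cand} provides a candidate $\g\theta$ with the same labeling as $h$. The submodels $\g w$ computed for this candidate satisfy
$$
 J(\g w,h_{\g\theta})\leq J(\widetilde{\g w},h_{\g\theta})=J(\widetilde{\g w},h),
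$$
so the output is a global minimizer.

Since $|\A|\leq n(n-1)N+D$, there are $\OO(N^{D-1})$ subsets of $D-1$ vectors to examine. Each requires one Gaussian elimination of fixed size, at most $2n$ regressions, and $\OO(N)$ operations for $\tau$, the labels and the errors. The total time is thus $T(N)\OO(N^{D-1})$. The second bound follows from
\begin{equation}\label{eq:gap}
 \frac{dn(n-1)}{2}-(D-1)=\frac{(n-2)\big(d(n-1)-2\big)}{2}\geq0,
\end{equation}
where the first factor vanishes for $n=2$ and both factors are nonnegative for $n\geq3$.
\end{proof}

The algorithm is also polynomial on a Turing machine. Once the maximizer defining $\tau$ is selected, a candidate results from a bounded number of arithmetic operations on the input. It therefore has $\OO(L)$ bits if the input numbers have at most $L$ bits. Each error is a sum of $N$ rationals of polynomial length.

For $n=2$, the construction can be matched with that of \cite{Lauer15}. A typical line consists of the affine functions with prescribed values $\pm1$ at $d$ data points. Its direction defines the hyperplane through these points, and its two ends give the two orientations. The prescribed values build the labels of the $d$ points into the classifier itself.

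For more modes, the two constructions differ. When $n,d\geq3$, the number of pairwise separable labelings can be of order $N^{dn(n-1)/2}$ \cite{Alon99}, while \eqref{eq:gap} is strict. By Proposition~\ref{prop:cand}, most of these labelings are then produced by no member of $\HH$, and a pairwise enumeration must detect and discard them. Algorithm~\ref{alg:exact} avoids this step because it enumerates classifiers.

\section{Conclusions}
\label{sec:conclusions}

The polynomial complexity of PWA regression in the number of data follows from one fact: every linear classification is realized at an end of a line defined by $D-1$ equations from a list of size $\OO(N)$. The fact holds for arbitrary data, including repeated or aligned regressors. The question raised in \cite{Lauer15}, of when PWA trajectories are in general position, therefore need not be settled for the complexity bound to apply. The running time remains exponential in $d$, as Theorem~\ref{thm:NPhard} leads one to expect.

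\end{document}
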